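# A stretched-exponential price of positive definiteness for approximately sparse covariance matrices

Claude

*Autonomous unpublished manuscript*

SUMMARY

We ask how accurate a covariance estimate can be if it must be positive semidefinite and have a prescribed number of nonzero entries, in any pattern. Suppose the target has eigenvalues at most one and rows in the unit $\ell_q$ ball, where $1<q<2$. In every dimension, thresholding reaches squared Frobenius error $\varepsilon$ per variable with a number of entries per variable that is polynomial in $1/\varepsilon$. We construct targets for which a positive semidefinite matrix needs $\exp(c\varepsilon^{-1/8})$ entries per variable, and show that a stretched exponential always suffices. For $q\le1$ the price is only a constant factor. In dimension $p$, we determine up to powers of $\log p$ the term that the two constraints add to the minimax rate, both on these balls and for targets near a matrix with $O(p)$ nonzero entries. A similar gap holds in entropy loss over a smaller range of sparsity levels. The lower bounds are worst-case and asymptotic in $p$, and do not apply to exactly sparse targets.

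*Some key words*: Covariance; Distance penalty; Entropy loss; Minimax risk; Positive definiteness; Spectral sparsification; Thresholding.

A large covariance estimate is usually expected to be sparse, positive definite and accurate. Thresholding is sparse and accurate (Bickel & Levina, 2008; El Karoui, 2008; Cai & Zhou, 2012). It also tolerates approximate sparsity, since it obeys an oracle inequality in terms of the distance from the truth to the sparse matrices (Rigollet & Tsybakov, 2012). It can, however, destroy positive definiteness (Guillot & Rajaratnam, 2012), and projecting back onto the cone gives up sparsity. Rothman (2012), Xue et al. (2012) and Bien & Tibshirani (2011) therefore combine $\ell_1$ penalties with a positivity requirement.

Xu & Lange (2017) impose the two structural requirements most directly. They fix the number $k$ of nonzero covariances and penalize the likelihood by the squared Frobenius distance to the resulting sparsity set. They then send the penalty parameter to infinity while staying inside the positive definite cone. Their theory concerns convergence to critical points, and their simulations use exactly sparse targets. It is natural to hope for an accompanying oracle inequality like that of thresholding, expressed in the same distance that the method penalizes.

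We show that no estimator with sparse, positive semidefinite output satisfies such an inequality, even with far more nonzero entries than thresholding uses. For example, let the truth lie within squared distance $p/n$ of a matrix with $11p$ nonzero covariances, where $n$ is the sample size and $p$ is a power of $n$. A sparse estimator then attains risk $O(n^{-1}\log p)$ per variable. A positive semidefinite estimator can do so uniformly only with $p^2/(\log p)^{O(1)}$ nonzero entries.

The closest earlier negative results are those of Guillot & Rajaratnam (2012). They characterize when setting entries to zero preserves positive definiteness, and do not let the retained entries move. We allow any values on any support. Spectral sparsification (Batson et al., 2012) also lets entries move, and supplies our main upper bound, but its upper and lower bounds are polynomial in the accuracy. We know of no earlier superpolynomial lower bound for the present problem. The main new ingredient is a matrix of bounded degree whose null space is small, is separated from the rest of the spectrum, and is nearly invisible to every sparse matrix.

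## 1. BACKGROUND AND CONSTRAINED FORMULATION

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma)$ vectors, and put $S=n^{-1}\sum_iX_iX_i^T$. Let $\mathcal C_k$ be the set of symmetric $p\times p$ matrices with at most $k$ nonzero entries above the diagonal, and let $\mathcal C_k^+$ consist of its positive semidefinite members. We write $k=dp$ and call the positive integer $d$ the budget. Adding a small multiple of the identity shows that strict definiteness would not change our bounds.

The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. Our main loss is
$$\operatorname{err}(\Theta,\Sigma)=p^{-1}\|\Theta-\Sigma\|_F^2 .$$
For $0<q<2$, $0<\delta\le1$ and a fixed integer $s\ge11$, we consider the classes
$$\mathcal B_q=\Big\{0\preceq\Sigma\preceq I:\ \max_i\sum_j|\sigma_{ij}|^q\le1\Big\},\qquad
\mathcal D_\delta=\big\{0\preceq\Sigma\preceq I:\ \operatorname{dist}(\Sigma,\mathcal C_{sp})^2\le p\delta\big\},$$
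where dist is Frobenius distance. Positive constants $c$, $C$, and those implicit in $\asymp$, may depend on parameters declared fixed, such as $q$ and $s$.

Let $\mathcal F$ be one of these classes and $\mathcal A$ a closed set of permitted outputs. Write $R_n(\mathcal F,\mathcal A)$ for the minimax risk among $\mathcal A$-valued estimators, and $R_n(\mathcal F)$ for the unrestricted minimax risk. The worst approximation error is $A(\mathcal F,\mathcal A)=\sup_{\Sigma\in\mathcal F}p^{-1}\operatorname{dist}(\Sigma,\mathcal A)^2$. Then
$$\max\{R_n(\mathcal F),A(\mathcal F,\mathcal A)\}\le R_n(\mathcal F,\mathcal A)\le8R_n(\mathcal F)+2A(\mathcal F,\mathcal A).\tag{1}$$
The first inequality is immediate. For the second, move any estimate to a nearest point of the compact set $\mathcal F$, which at most doubles its distance to $\Sigma$, and then to a nearest point of $\mathcal A$.

### 1·1. *The thresholding benchmark*

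The following bounds are standard; compare Rigollet & Tsybakov (2012). If $p\ge2$ and $\log p\le n$, then
$$R_n(\mathcal B_q)\le C\Big(\frac{\log p}{n}\Big)^{1-q/2},\qquad R_n(\mathcal D_\delta)\le C\Big(\frac{\log p}{n}+\delta\Big).\tag{2}$$
To verify them, put $\xi_{ij}=S_{ij}-\sigma_{ij}$ and $\lambda=C(n^{-1}\log p)^{1/2}$. Hard thresholding at $2\lambda$ has entrywise error at most $3\min(|\sigma_{ij}|,\lambda)+3|\xi_{ij}|1(|\xi_{ij}|>\lambda)$. Bernstein's inequality gives $\operatorname{pr}(|\xi_{ij}|>\lambda)\le2p^{-2}$, and $E\xi_{ij}^4\le C/n^2$. The risk is therefore at most $Cp^{-1}\sum_{ij}\min(\sigma_{ij}^2,\lambda^2)+C/n$, which yields (2).

## 2. SPARSE APPROXIMATION INSIDE THE CONE

### 2·1. *Certificates and a first example*

Suppose a covariance matrix is close to a sparse indefinite matrix $T$, and let $Y\succeq0$ satisfy $\langle T,Y\rangle<0$. If $\Theta\succeq0$ and $\Theta-T$ is supported on a set $\Omega$ of entries, then
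$$-\langle T,Y\rangle\le\langle\Theta-T,Y\rangle\le\|\Theta-T\|_F\Big(\sum_{(i,j)\in\Omega}Y_{ij}^2\Big)^{1/2}.\tag{3}$$
Repairing $T$ is thus expensive whenever no small set of entries carries much of $Y$. An explicit example shows that this can happen for targets with condition number arbitrarily close to one.

*Example* 1. Fix $\alpha,\kappa\in(0,1)$. Let $B$ be the adjacency matrix of the $h$-dimensional cube, so that $p=2^h$. Put $\theta=h^{-(1-\alpha)/2}$ and $T=I-2B/(h\theta)$. Obtain $\Sigma$ by clipping the eigenvalues of $T$ to $[1-\kappa,1+\kappa]$. The eigenvalues of $B$ are distributed as a sum of $h$ random signs. For $h^\alpha\ge16$, Hoeffding's inequality therefore gives
$$\operatorname{err}(T,\Sigma)\le\int_0^\infty4u\,e^{-(\kappa+u)^2h^\alpha/8}\,du\le e^{-\kappa^2h^\alpha/8}=:\delta .$$

Let $Y$ be the $h$-fold Kronecker power of the $2\times2$ correlation matrix with off-diagonal entry $\theta$. Then $\langle T,Y\rangle=-p$ and $\sum_{ij}Y_{ij}^{2/(1-\alpha)}=p(1+1/h)^h\le ep$. If $\Theta\in\mathcal C^+_{dp}$ with $d\ge h$, then $|\Omega|\le4dp$, and Hölder's inequality bounds the sum in (3) by $4d^\alpha p$. Hence $\operatorname{err}(\Theta,T)\ge d^{-\alpha}/4$.

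For large $h$, it follows that $\operatorname{err}(\Theta,\Sigma)\le\delta$ forces $d\ge(16\delta)^{-1/\alpha}$. The matrix $T$ reaches the same accuracy with a budget polylogarithmic in $1/\delta$. Since $\alpha$ is arbitrary, no fixed power of $1/\delta$ covers all these examples.

### 2·2. *Hiding a null space*

In Example 1, the lower bound still decays like a power of the budget. Sharp results require a certificate whose visible mass stays polylogarithmic until the budget is comparable to its rank. For an even integer $t$ with $2\le t\le4\log_2p$, put
$$\Lambda=64\,t^4(\log_2p)^2 .$$

PROPOSITION 1. *Let $p$ exceed an absolute constant, and let $\Lambda\le r\le p/\Lambda^2$. There is a symmetric $p\times p$ matrix $H$, with at most $22$ nonzero off-diagonal entries per row and eigenvalues in $\{0\}\cup[\Lambda^{-3/2},10]$, whose null-space projector $P$ satisfies*
$$r/4\le\operatorname{tr}P\le2r,\qquad\max_iP_{ii}\le\Lambda r/p .$$
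*Moreover, $P=P_1+P_2$ for symmetric matrices with*
$$\|P_1\|\le\frac{8\Lambda r}{p},\qquad\|P_1\|_F^2\le\frac{32\Lambda r^2}{p},\qquad\max_{i,j}|(P_2)_{ij}|\le\frac{\Lambda p^{1/t}r^{1/2}}{p}.\tag{4}$$

The proof is in Appendix 1. A Fourier transform splits $H$ into small signed graph Laplacians, one for each frequency. Each graph runs several pseudorandom tests on its frequency, and has a null vector exactly when all the tests pass. An entry of $P$ involves two nodes, so it sees the internal state of at most two tests. The remaining tests thin the frequencies at random, which produces the cancellation in (4).

Encoding a computation in the null space of a sparse matrix follows the clock construction of Kitaev et al. (2002), and is related to span programs (Karchmer & Wigderson, 1993). We also use balance in signed graphs (Harary, 1953) and almost $t$-wise independence (Naor & Naor, 1993).

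For $0<\eta\le\Lambda^{-3/2}/2$, define
$$T=H-\eta I,\qquad\Sigma_*=T+2\eta P.\tag{5}$$
The eigenvalues of $\Sigma_*$ lie in $[\eta,10]$. Also $T\in\mathcal C_{11p}$ and $\|\Sigma_*-T\|_F^2\le8\eta^2r$. The next result, proved in Appendix 2, shows that sparse positive semidefinite matrices lie much farther from $\Sigma_*$ than $T$ does.

PROPOSITION 2. *Under the conditions of Proposition 1, the following hold.*

(a) *If $dp^{2/t}\le p/\Lambda^3$, then every $\Theta\succeq0$ with $\operatorname{dist}(\Theta,\mathcal C_{dp})\le\eta r^{1/2}/4$ satisfies*
$$\operatorname{err}(\Theta,\Sigma_*)\ge\frac{\eta^2}{5000\,(\Lambda+\Lambda^2p^{2/t}d/r)}.$$

(b) *If $\eta=\Lambda^{-3/2}/2$ and $dp^{1/t}\le r^{1/2}/\Lambda^3$, then every $\Theta\in\mathcal C_{dp}^+$ satisfies $p^{-1}\|\Theta-\Sigma_*\|_*\ge\eta/(80\Lambda)$.*

(c) *If $1<q<2$ and $r=p^{2-2/q}$, then $\Sigma_*/50\in\mathcal B_q$.*

### 2·3. *The price in nonzero entries*

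Let $d_q(\varepsilon)$ be the least budget $d$ such that $A(\mathcal B_q,\mathcal C_{dp})\le\varepsilon$ for every $p$. Define $d_q^+(\varepsilon)$ in the same way using $\mathcal C^+_{dp}$. The following theorem and those of §3 are proved in Appendix 3.

THEOREM 1. *Fix $q\in(0,2)$ and let $\varepsilon$ be sufficiently small. Then $d_q(\varepsilon)\asymp\varepsilon^{-q/(2-q)}$. If $q\le1$, then $d_q^+(\varepsilon)\asymp d_q(\varepsilon)$. If $1<q<2$, then*
$$\exp\big(c\,\varepsilon^{-1/8}\big)\le d_q^+(\varepsilon)\le\exp\big\{C\varepsilon^{-q/(4-2q)}\log(1/\varepsilon)\big\}.$$

Ordinary sparse approximation has no transition at $q=1$. Inside the cone, the required budget jumps there from polynomial to stretched exponential.

## 3. STATISTICAL CONSEQUENCES

### 3·1. *Minimax risk under a budget*

In a given dimension, our upper and lower bounds agree up to logarithmic factors. Define $a$ and $a^+$ by Table 1.

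Table 1. *Terms added to the minimax rate by a budget $d$*

| Class $\mathcal F$ | Sparse output, $a$ | Sparse and positive semidefinite output, $a^+$ |
|---|---|---|
| $\mathcal B_q$, $0<q\le1$ | $d^{1-2/q}$ | $d^{1-2/q}$ |
| $\mathcal B_q$, $1<q<2$ | $d^{1-2/q}$ | $\min(1,\,p^{2-2/q}/d)$ |
| $\mathcal D_\delta$ | $\delta$ | $\min(1,\,p\delta/d)$ |

THEOREM 2. *Fix $q\in(0,2)$ and $s\ge11$, and let $p$ be sufficiently large. Let $n\ge1$, $0<\delta\le1$ and $1\le d\le p/32$, with $d\ge s$ when $\mathcal F=\mathcal D_\delta$. Then $R_n(\mathcal F,\mathcal C_{dp})\asymp R_n(\mathcal F)+a$, and*
$$c\Big\{R_n(\mathcal F)+\frac{a^+}{(\log p)^{30}}\Big\}\le R_n(\mathcal F,\mathcal C^+_{dp})\le C\{R_n(\mathcal F)+a^+\}.$$
*In the first row of Table 1, the logarithmic factor may be omitted.*

On $\mathcal B_q$ with $q>1$, every positive semidefinite estimator with $d\le p^{2-2/q}$ therefore has worst-case risk at least $c(\log p)^{-30}$, whatever the sample size. On $\mathcal D_{1/n}$ with $p$ a fixed power of $n$, the budget $d=s$ suffices for risk $O(n^{-1}\log p)$, by (2). With positive semidefiniteness, the same risk requires $d\ge cp(\log p)^{-31}$.

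### 3·2. *Entropy loss*

Xu & Lange (2017) compare methods in entropy loss, which per variable is
$$\operatorname{ent}(\Theta,\Sigma)=p^{-1}\{\operatorname{tr}(\Sigma^{-1}\Theta)-\log\det(\Sigma^{-1}\Theta)-p\}.$$
This loss grows only linearly in large eigenvalues of $\Theta$, so a Frobenius bound does not transfer directly. The trace-norm bound of Proposition 2(b) does.

THEOREM 3. *Fix $1<q<2$ and $0<\beta<1-1/q$. For all sufficiently large $p$, and $\delta=p^{1-2/q}$, there is a $\Sigma\in\mathcal B_q\cap\mathcal D_\delta$ with smallest eigenvalue at least $c(\log p)^{-3}$ such that*
$$\operatorname{ent}(\Theta,\Sigma)\ge c(\log p)^{-10}$$
*for every positive definite $\Theta\in\mathcal C_k$ with $k\le p^{1+\beta}$.*

Dense estimators do far better on this target when $p$ is a power of $n$. Threshold $S$, and raise all eigenvalues below $\lambda_0=c(\log p)^{-3}$ to $\lambda_0$. This is a projection onto a convex set containing $\Sigma$, so it does not increase the Frobenius error. On that set, the Hessian of $-\log\det$ is at most $\lambda_0^{-2}$. The entropy risk is thus at most $C(\log p)^6(n^{-1}\log p)^{1-q/2}$.

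### 3·3. *Finite distance penalties*

With a finite penalty parameter, proximal distance iterates are positive definite but need not lie in $\mathcal C_k$. Proposition 2(a) covers this situation too. For $k=dp\ge11p$ we have $\operatorname{dist}(\Sigma_*,\mathcal C_k)\le\eta(8r)^{1/2}$. For $d$ in the stated range, the lower bound therefore applies to every $\Theta\succeq0$ with
$$\operatorname{dist}(\Theta,\mathcal C_k)\le\operatorname{dist}(\Sigma_*,\mathcal C_k)/12 .$$
On these targets, accuracy is lost once the penalty has brought the estimate twelve times closer to the sparsity set than the truth is. This holds for any initialization and any penalty schedule.

## 4. DISCUSSION

The obstruction is geometric, so more data or exact optimization cannot remove it. It does not conflict with the convergence analysis of Xu & Lange (2017) or with their simulations, since an exactly sparse target has no approximation error. It shows that a small distance to the sparsity set cannot replace exact sparsity as an assumption. Correlations that are negligible in Frobenius norm may be what keeps the matrix positive definite.

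Several gaps remain. The two exponents of $\varepsilon$ in the last display of Theorem 1 do not match. The powers of $\log p$ and the dimensions required by Proposition 1 are large, so we make no claim about problems of practical size. Some logarithmic loss in Theorem 2 is nevertheless unavoidable for $q>1$, by the upper bound in Theorem 1. Finally, our entropy bound reaches budgets near $p^{1-1/q}$, whereas the Frobenius threshold is $p^{2-2/q}$, and we have not determined the entropy threshold.

## APPENDIX 1

### *Proof of Proposition 1*

Let $m=2^\ell$ be the largest power of two not exceeding $p/\Lambda$, so that $1/m\le2\Lambda/p$. Choose the integer $b$ with $r/2<m2^{-b}\le r$. For large $p$ we have $2\le b\le\ell$. Put
$$D=\lceil2\log_2t\rceil,\qquad L=D(t+1)\ell,\qquad N=bL2^D .$$
Since $D\le2t$ and $t^2\le2^D\le2t^2$,
$$t\ell\le N\le6t^4\ell^2\le\Lambda,\qquad L+4D+b\le8t^2\ell\le\Lambda^{1/2}.\tag{A1}$$

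Let $G=\mathbb F_2^\ell$, with characters $\chi_x(u)=(-1)^{x\cdot u}$. A node is a triple $v=(a,j,y)$ with $a\in\{1,\ldots,b\}$, $j\in\mathbb Z/L\mathbb Z$ and $y\in\mathbb F_2^D$. There are $N$ nodes. We call $a$ the block of $v$, and write $o_a=(a,0,0)$. The two successors of $v$ are
$$v^i=(a,\,j+1,\,(y_2,\ldots,y_D,i))\qquad(i=0,1).$$
Draw uniform vectors $z_{aj}\in G$ and uniform signs $\phi_v$, all independently. Write $z_v=z_{aj}$ for $v=(a,j,y)$.

Index $Nm\le p$ coordinates by pairs $(v,u)$ with $u\in G$. On these coordinates, define $H$ by
$$\begin{aligned}w^THw={}&\sum_{v,u}\Big[w_v(u)-\frac{\phi_v}{2}\big\{w_{v^0}(u)+w_{v^0}(u+z_v)+w_{v^1}(u)-w_{v^1}(u+z_v)\big\}\Big]^2\\&+\sum_{a<b}\sum_u\{w_{o_a}(u)-w_{o_{a+1}}(u)\}^2 .\end{aligned}$$
On the remaining coordinates let $H$ be the identity; $P$, $P_1$ and $P_2$ will vanish there. Every node has two predecessors. A coordinate thus occurs in at most five squares of the first kind and two of the second, so each row of $H$ has at most $5\times4+2=22$ nonzero off-diagonal entries.

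The orthonormal Fourier transform in $u$ turns translation by $z$ into multiplication by $(-1)^{x\cdot z}$. It therefore splits the form into a direct sum, over $x\in G$, of
$$\psi^TH_x\psi=\sum_v(\psi_v-\phi_v\psi_{v(x)})^2+\sum_{a<b}(\psi_{o_a}-\psi_{o_{a+1}})^2\qquad(\psi\in\mathbb R^N),$$
where $v(x)$ is the successor $v^i$ with $i=x\cdot z_v$. Define
$$y_{aj}(x)=(x\cdot z_{a,j-D},\ldots,x\cdot z_{a,j-1}),\qquad f_a(x)=\prod_j\phi_{(a,j,y_{aj}(x))},$$
and let $F=\{x:f_1(x)=\cdots=f_b(x)=1\}$.

LEMMA A1. *The nonzero eigenvalues of $H_x$ lie in $[\Lambda^{-3/2},10]$. Its null space is trivial for $x\notin F$. For $x\in F$, it is spanned by a vector of signs equal to $1$ at every $o_a$.*

*Proof.* The matrix $H_x$ is the Laplacian of a signed graph of maximum degree at most five, so $\|H_x\|\le10$. Within block $a$, following $v\mapsto v(x)$ for $D$ steps leads to the cycle formed by the nodes $(a,j,y_{aj}(x))$. Each block is therefore connected and has exactly one cycle, whose signs have product $f_a(x)$. The equations $\psi_v=\phi_v\psi_{v(x)}$ on that block have a nonzero solution precisely when $f_a(x)=1$, and the solutions are then multiples of one sign vector. The edges joining the nodes $o_a$ give the stated null space.

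Let $\psi$ be a unit vector orthogonal to the null space, and let $\omega$ be its vector of signs, with $+1$ at zero entries. Since $\omega^T\psi>0$, the vector $\omega$ is not a null vector, so it violates the equation of some edge $vv'$. That edge contributes $(|\psi_v|+|\psi_{v'}|)^2$ to the form. Every edge contributes at least the squared difference of the absolute values at its ends.

Start from a node where $|\psi_v|\ge N^{-1/2}$, follow a shortest path to an endpoint of a violated edge, and cross that edge. Every node of block $a$ is within distance $2D+L/2$ of $o_a$, so the route has at most $L+4D+b$ edges, all distinct. The square roots of their contributions sum to at least $N^{-1/2}$. The Cauchy–Schwarz inequality and (A1) give $\psi^TH_x\psi\ge\Lambda^{-3/2}$. □

LEMMA A2. *Let $\mathcal I$ be a set of at least $b-2$ blocks. Put $J(x)=\prod_{a\in\mathcal I}1\{f_a(x)=1\}$ and $\nu=2^{-|\mathcal I|}$. For any fixed $\zeta:G\to[-1,1]$, the sum $Z=\sum_x\zeta(x)\{J(x)-\nu\}$ satisfies $(EZ^t)^{1/t}\le C_1(tr)^{1/2}$, where $C_1$ is absolute.*

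*Proof.* Fix at most $t$ distinct points of $G$ and a block $a$. For each $j$, the map $y_{aj}$ fails to separate the points with probability at most $\binom t22^{-D}\le1/2$. The $(t+1)\ell$ indices $j$ divisible by $D$ use disjoint sets of vectors $z$. Hence some $y_{aj}$ separates the points, except with probability $2^{-(t+1)\ell}=m^{-t-1}$.

Condition on vectors $z$ for which this happens. The $j$th factors of $f_a$ at the chosen points are then independent uniform signs, independent of all other factors. The values of $f_a$ at those points are therefore independent and uniform. Over all blocks, their joint law is within total variation distance $bm^{-t-1}$ of the uniform law.

Let $Z_0$ be the version of $Z$ in which the $J(x)$ are independent Bernoulli variables of mean $\nu$. Expanding $Z^t$ gives $m^t$ terms, each bounded by one and depending on at most $t$ points. Thus
$$EZ^t\le EZ_0^t+2b/m\le EZ_0^t+1 .$$
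The summands of $Z_0$ are independent, centred and bounded by one, with total variance at most $m\nu\le4r$. Integrating Bernstein's inequality gives $(EZ_0^t)^{1/t}\le C\{(tr)^{1/2}+t\}$. Since $t\le r$, the result follows. □

It remains to estimate the projector. Suppose $v$ lies in block $a$. If $f_a(x)=1$, let $g_v(x)$ be the value at $v$ of the sign solution on that block which equals $1$ at $o_a$. Otherwise put $g_v(x)=0$. The function $g_v$ depends only on the random variables of block $a$. For $v$ and $v'$ in blocks $a$ and $a'$, Lemma A1 gives
$$P_{(v,u),(v',u')}=\frac1{Nm}\sum_{x\in G}J(x)\,g_v(x)g_{v'}(x)\,\chi_x(u+u'),\tag{A2}$$
where $J$ is formed from all blocks other than $a$ and $a'$. Define $P_1$ by replacing $J(x)$ in (A2) with the corresponding constant $\nu\le4r/m$, and put $P_2=P-P_1$.

In the Fourier basis, $P_1$ is a direct sum of $m$ matrices of order $N$, with entries at most $4r/(mN)$ in absolute value. Each has Frobenius norm at most $4r/m$. Hence $\|P_1\|\le4r/m$ and $\|P_1\|_F^2\le16r^2/m$, which give the first two bounds in (4).

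Conditionally on blocks $a$ and $a'$, an entry of $NmP_2$ is a sum of the type in Lemma A2. There are at most $N^2m$ such sums, indexed by $(v,v',u+u')$. By Markov's inequality and a union bound, with probability at least $1-2^{-t}\ge3/4$ all of them are at most $2C_1(tr)^{1/2}(N^2m)^{1/t}$ in absolute value. Because $(N^2m)^{1/t}\le N^{1/2}p^{1/t}$, on this event
$$\max_{i,j}|(P_2)_{ij}|\le4C_1\Big(\frac tN\Big)^{1/2}\frac{\Lambda p^{1/t}r^{1/2}}p .$$
As $t/N\le1/\ell$, this proves the last bound in (4) for large $p$.

Finally, apply Lemma A2 with all blocks and $\zeta=1$. With probability at least $3/4$,
$$\big||F|-m2^{-b}\big|\le2C_1(tr)^{1/2}\le r/4,$$
where the last step uses $r\ge\Lambda$. Then $\operatorname{tr}P=|F|\in[r/4,2r]$ and $P_{ii}\le|F|/(Nm)\le\Lambda r/p$. Both events hold together with probability at least $1/2$, so the required $H$ exists. □

## APPENDIX 2

### *Proof of Proposition 2*

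Write $\tau=\operatorname{tr}P=\|P\|_F^2\ge r/4$, so that $\langle T,P\rangle=-\eta\tau$.

(a) Let $\Theta_0$ be a nearest point of $\mathcal C_{dp}$ to $\Theta$, and put $\Delta=\Theta_0-T$. Since $\langle\Theta,P\rangle\ge0$,
$$\langle\Delta,P\rangle\ge\eta\tau-\eta(r\tau)^{1/2}/4\ge\eta\tau/2\ge\eta r/8 .$$
The matrix $\Delta$ has at most $p+22p+2dp\le25dp$ nonzero entries. Put $\xi=\Lambda^{1/2}+\Lambda p^{1/t}(d/r)^{1/2}$. By (4),
$$\langle\Delta,P\rangle\le\|\Delta\|_F\Big\{\|P_1\|_F+5(dp)^{1/2}\max_{i,j}|(P_2)_{ij}|\Big\}\le6\xi r\,p^{-1/2}\|\Delta\|_F .$$
Thus $p^{-1/2}\|\Delta\|_F\ge\eta/(48\xi)$.

The conditions on $r$ and $d$ give $\xi(r/p)^{1/2}\le2\Lambda^{-1/2}$. Consequently
$$p^{-1/2}\big(\|\Theta-\Theta_0\|_F+\|\Sigma_*-T\|_F\big)\le4\eta(r/p)^{1/2}\le8\eta\Lambda^{-1/2}/\xi .$$
For large $p$, the triangle inequality yields $p^{-1/2}\|\Theta-\Sigma_*\|_F\ge\eta/(50\xi)$. Squaring and using $\xi^2\le2(\Lambda+\Lambda^2p^{2/t}d/r)$ proves (a).

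(b) Put $\Delta=\Theta-T$. At most $25p/\Lambda^3$ rows of $\Delta$ have more than $d\Lambda^3$ nonzero entries. Let $M$ be the coordinate projector that deletes these rows. Then $\tau_0=\operatorname{tr}\{(I-M)P\}\le25r/\Lambda^2$. Since $HP=0$,
$$\langle H,MPM\rangle=\|H^{1/2}(I-M)P\|_F^2\le10\tau_0 .$$
For large $p$, this gives $\langle T,MPM\rangle\le11\tau_0-\eta\tau\le-\eta r/8$, and hence $\langle\Delta,MPM\rangle\ge\eta r/8$.

The restriction of $MP_2M$ to the support of $\Delta$ is symmetric and has at most $d\Lambda^3$ nonzero entries per row. Its operator norm is therefore at most $d\Lambda^4p^{1/t}r^{1/2}/p\le\Lambda r/p$. Together with $\|MP_1M\|\le8\Lambda r/p$, this shows
$$\eta r/8\le(9\Lambda r/p)\,\|\Delta\|_* .$$
So $p^{-1}\|\Delta\|_*\ge\eta/(72\Lambda)$. Subtracting $p^{-1}\|\Sigma_*-T\|_*\le4\eta/\Lambda^2$ proves (b).

(c) A row of $T$ has at most $23$ nonzero entries and Euclidean norm at most $10$, so its $\ell_q$ norm is at most $10\sqrt{23}<48$. Row $i$ of $P$ has Euclidean norm $P_{ii}^{1/2}$, so its $\ell_q$ norm is at most $p^{1/q-1/2}(\Lambda r/p)^{1/2}=\Lambda^{1/2}$. Since $2\eta\Lambda^{1/2}\le1$ and $0\preceq\Sigma_*\preceq10I$, the claim follows. □

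## APPENDIX 3

### *Proofs of Theorems 1–3*

We use Theorem 3.1 of Batson et al. (2012). The form below follows by applying their statement on the range of $Q$, after a change of basis.

THEOREM A1. *Let $Q=\sum_iv_iv_i^T$ be a finite sum with $v_i\in\mathbb R^p$, and let $j>1$. There are weights $\omega_i\ge0$, at most $jp$ of them nonzero, such that*
$$Q\preceq\sum_i\omega_iv_iv_i^T\preceq\Big(\frac{\sqrt j+1}{\sqrt j-1}\Big)^2Q .$$

LEMMA A3. *Let $\Sigma\succeq0$. Let $E$ be symmetric with zero diagonal and absolute row sums $w_i$, and suppose $\Sigma-E\in\mathcal C_k$. For each integer $j\ge0$, some $\Theta\in\mathcal C^+_{k+jp}$ satisfies*
$$\|\Theta-\Sigma\|_F^2\le\frac{640}{j+1}\sum_iw_i^2 .$$

*Proof.* With $e_i$ the coordinate vectors, put
$$Q=\operatorname{diag}(w)+E=\sum_{i<i'}|E_{ii'}|\{e_i+\operatorname{sgn}(E_{ii'})e_{i'}\}\{e_i+\operatorname{sgn}(E_{ii'})e_{i'}\}^T .$$
Both $Q$ and $\operatorname{diag}(w)-E$ are positive semidefinite, with squared Frobenius norm at most $2\sum_iw_i^2$. For $j\le3$, take $\Theta=\Sigma+\operatorname{diag}(w)-E$.

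For $j\ge4$, Theorem A1 gives $\tilde Q\in\mathcal C_{jp}$ with $0\preceq\tilde Q-Q\preceq16j^{-1/2}Q$. The matrix $\Theta=\Sigma+\tilde Q-Q=(\Sigma-E)-\operatorname{diag}(w)+\tilde Q$ belongs to $\mathcal C^+_{k+jp}$. It satisfies $\|\Theta-\Sigma\|_F^2\le512j^{-1}\sum_iw_i^2$, which is enough. □

LEMMA A4. *For the classes of Table 1, with $d\ge s$ in the case of $\mathcal D_\delta$,*
$$A(\mathcal F,\mathcal C_{dp})\le a,\qquad A(\mathcal F,\mathcal C^+_{dp})\le Ca^+ .$$
*If $d\le p/32$, then also $A(\mathcal F,\mathcal C_{dp})\ge ca$.*

*Proof.* For $\Sigma\in\mathcal B_q$, let $E$ contain the off-diagonal entries of absolute value at most $d^{-1/q}$. Then $\Sigma-E$ has at most $dp/2$ nonzero entries above the diagonal, and $\|E\|_F^2\le pd^{1-2/q}$. Its removed row sums satisfy $w_i\le d^{1-1/q}$ if $q\le1$, and $w_i\le p^{1-1/q}$ if $q>1$. Apply Lemma A3 with $j=\lfloor d/2\rfloor$.

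For $\Sigma\in\mathcal D_\delta$, let $\Sigma-E$ be a nearest point of $\mathcal C_{sp}$. Then $\sum_iw_i^2\le p\|E\|_F^2\le p^2\delta$. Apply Lemma A3 with $j=d-s$, noting that $j+1\ge d/s$. For both classes the zero matrix has error at most one, which supplies the minima in Table 1.

For the lower bound, take a power of two $m$ with $16d\le m<32d$, and a symmetric Hadamard matrix $W$ of order $m$. Let $\Sigma$ have $\lfloor p/m\rfloor$ diagonal blocks $\gamma(m^{1/2}I+W)$ and zeros elsewhere. Its eigenvalues are $0$ and $2\gamma m^{1/2}$. It lies in $\mathcal B_q$ for $\gamma=\{(1+2^q)m\}^{-1/q}$, and in $\mathcal D_\delta$ for $\gamma=(\delta/m)^{1/2}/2$. At least $3dp$ entries above the diagonal have absolute value $\gamma$. Every member of $\mathcal C_{dp}$ therefore has error at least $4d\gamma^2\ge ca$. □

*Proof of Theorem* 1. Lemma A4 gives the order of $d_q(\varepsilon)$, and that of $d_q^+(\varepsilon)$ for $q\le1$. Assume now that $q>1$.

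For the lower bound, fix an even $t$ with $2/t\le1-1/q$. Given a large $d$, take
$$p=\lceil d^{2q/(q-1)}\rceil,\qquad r=p^{2-2/q},\qquad\eta=\Lambda^{-3/2}/2 .$$
Then $\Lambda\asymp(\log d)^2$ and $dp^{2/t}\le r^{3/4}$, so parts (a) and (c) of Proposition 2 apply. Because $\mathcal C^+_{dp}$ is a cone, they give
$$A(\mathcal B_q,\mathcal C^+_{dp})\ge c\Lambda^{-4}\ge c(\log d)^{-8}.$$
The worst error over all $p$ is nonincreasing in $d$. Hence $\log d_q^+(\varepsilon)\ge c\varepsilon^{-1/8}$ for small $\varepsilon$.

For the upper bound we use the familiar device of applying a polynomial to a sparse matrix; see Benzi & Razouk (2007). Given $\Sigma\in\mathcal B_q$ and $\lambda\in(0,1)$, let $T$ retain the entries exceeding $\lambda$ in absolute value. Each row of $T$ has at most $\lambda^{-q}$ nonzero entries and absolute sum at most $\lambda^{1-q}$. Also $\operatorname{err}(T,\Sigma)\le\lambda^{2-q}$. The positive part $T_+$ is the projection of $T$ onto the cone, so it obeys the same error bound.

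Jackson's theorem approximates a $1$-Lipschitz function on $[-M,M]$ within $CM/j$ by a polynomial of degree $j$. Apply it to $\max(x,0)$ with $M=\lambda^{1-q}$ and $j=\lceil\lambda^{-q/2}\rceil$, and add $CM/j$ to obtain a polynomial $\pi$ that is nonnegative on the interval. Then $\pi(T)\succeq0$ and $\operatorname{err}\{\pi(T),\Sigma\}\le C\lambda^{2-q}$. Each row of $\pi(T)$ has at most $(1+\lambda^{-q})^j$ nonzero entries. Choosing $\lambda=c\varepsilon^{1/(2-q)}$ completes the proof. □

*Proof of Theorem* 2. By (1) and Lemma A4, it remains to show $A(\mathcal F,\mathcal C^+_{dp})\ge c(\log p)^{-30}a^+$ for the last two rows of Table 1. Take $t=2\lceil\log_2p\rceil$, so that $p^{2/t}\le2$ and $\Lambda^5\asymp(\log p)^{30}$.

If $d>p/(2\Lambda^3)$, then $a\ge a^+/(2\Lambda^3)$, and the lower bound of Lemma A4 suffices. Assume therefore that $d\le p/(2\Lambda^3)$, so that Proposition 2(a) applies.

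For $\mathcal B_q$, take $r=p^{2-2/q}$ and $\eta=\Lambda^{-3/2}/2$. The matrix $\Sigma_*/50$ lies in the class and has approximation error at least $c\Lambda^{-5}\min(1,r/d)$.

For $\mathcal D_\delta$, take
$$r=\min\{\max(p\delta,\Lambda),\,p/\Lambda^2\},\qquad\eta^2=\frac{\min(1,p\delta/r)}{4\Lambda^3}.$$
Then $8\eta^2r\le p\delta$, so $\Sigma_*/50\in\mathcal D_\delta$. Proposition 2(a) bounds its approximation error below by
$$\begin{cases}c\Lambda^{-5}p\delta/d,&p\delta<\Lambda,\\ c\Lambda^{-5}\min(1,p\delta/d),&\Lambda\le p\delta\le p/\Lambda^2,\\ c\Lambda^{-4},&p\delta>p/\Lambda^2 .\end{cases}$$
Each of these is at least $c\Lambda^{-5}a^+$. □

*Proof of Theorem* 3. Fix an even $t$ with $\beta+1/t<1-1/q$, so that $\Lambda\asymp(\log p)^2$. Take $r=p^{2-2/q}$, $\eta=\Lambda^{-3/2}/2$, $d=\lceil p^\beta\rceil$ and $\Sigma=\Sigma_*/50$. Membership in both classes and the eigenvalue bound follow from (5) and Proposition 2(c). Part (b) gives $p^{-1}\|\Theta-\Sigma\|_*\ge c\Lambda^{-5/2}$.

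Let $\mu_i$ be the eigenvalues of $\Sigma^{-1/2}\Theta\Sigma^{-1/2}$. Since $\|\Sigma\|\le1$, we have $\sum_i|\mu_i-1|\ge\|\Theta-\Sigma\|_*$. The function $g(y)=y-\log(1+y)$ is convex and increasing for $y\ge0$, and $\mu-1-\log\mu\ge g(|\mu-1|)$. Jensen's inequality yields
$$\operatorname{ent}(\Theta,\Sigma)\ge g(c\Lambda^{-5/2})\ge c(\log p)^{-10}.\qquad\square$$
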